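\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\title{\textbf{Recovering the Mixture Density from a Histogram:\\ a Sharp Bin Threshold and Rates for Every Smoothness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture model is fitted to a histogram in order to recover the density behind it, but the likelihood involves only the bin probabilities. For a mixture of finite mixtures of normals, Warr, Quintana, Guglielmi and Beraha proved posterior contraction of the \emph{binned} mixture, for a prescribed number of equal bins and at a rate that stops improving at H\"older smoothness $\beta=1$. Under their assumptions on the prior and the true density, we obtain contraction rates for the mixture density itself. Among priors with a mild tail bound, we also find the exact threshold. With a polynomially growing number $M_n$ of equal bins, the mixture density is uniformly consistent for all such priors if and only if $M_n/(n/\log n)^{1/(2\beta+1)}\to\infty$. Otherwise the posterior can put most of the mixture weight on spikes inside the bins. Finally, a linear refinement of the binned mixture contracts at the rate $(\log n/n)^{\beta/(2\beta+1)}+\Delta^\beta$, for every $\beta>0$ and for unequal bins of width at most $\Delta$. It requires no knowledge of $\beta$, and we prove a matching lower bound that includes the logarithm.
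\end{abstract}

\section{Introduction}

Many datasets are released only as counts over a set of intervals. A natural Bayesian analysis models the unobserved values by a normal mixture and uses the multinomial likelihood of the counts. What the analyst then plots and interprets is the mixture density. It is therefore important to know whether that density is close to the truth.

\citet{warr} recently developed this approach with a prior on the number of components. Their Theorem~1 concerns a positive $\beta$-H\"older density on $[0,1]$, observed through $M_n\asymp(n/\log n)^{1/(2s+1)}$ equal bins, where $s=\min(\beta,1)$. It shows that the bin averages of the mixture contract in Hellinger distance at the rate $(\log n/n)^{s/(2s+1)}$. They make no claim about the mixture density, and they point out that this may require assumptions that exclude oscillation within bins.

We show that the prior already limits such oscillation. The posterior uses few components, and the difference of two normal mixtures with few components changes sign only a few times. Error can therefore be hidden in only a few bins. This protection is lost when there are no more bins than components, and we show that the posterior can then be inconsistent.

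\subsection{Literature Review}

For fully observed data, \citet{kruijer} and \citet{shen} proved that normal mixtures with a scale shared by all components attain the minimax rate $n^{-\beta/(2\beta+1)}$ up to logarithms. Independent component scales are harder to analyze; see \citet{canale} and \citet{naulet}.

For discretized data, the closest result besides \citet{warr} is that of \citet{norets}. They round a normal mixture with a shared scale to a growing regular grid, and obtain adaptive total variation rates for the distribution of the \emph{rounded} observations. On a fine univariate grid their rate is $n^{-\beta/(2\beta+1)}(\log n)^t$ with $t>1$. Their result does not cover the latent density. On the frequentist side, \citet{minnotte} obtained higher-order rates from bin counts using mass-preserving splines of a chosen order. More recently, \citet{danisman} proved consistency of a log-concave estimator as the bins shrink.

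Our proofs borrow several ideas. The bound on the zeros of a combination of normal densities is from \citet{kmv}. Using such bounds to reduce $L^1$ estimation to unions of intervals is an established technique \citep{devroye,lischmidt}. \citet{hangelbroek} used Gaussians at many scales to approximate smooth functions without logarithmic loss. Their coefficients are signed, whereas ours must be positive. We discretize mixing measures by matching moments, as in \citet{gv01}. Our refinement of a histogram adapts the iterative reconstruction from local averages of \citet{grochenig}.

\subsection{Our Contributions}

First, we prove contraction of the mixture density from binned data, with no lower truncation of the component scales (Theorem~\ref{thm:mixture}). Second, we show that the number of bins this requires is necessary (Theorem~\ref{thm:threshold}). Third, we extend the theorem of \citet{warr} to all smoothness levels and to unequal bins, and we show that the resulting rate is exact (Theorem~\ref{thm:refined}).

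Section~\ref{sec:model} gives the model and the results, and Section~\ref{sec:disc} discusses their limits. The proofs are in the Appendix.

\section{Model and Results}\label{sec:model}

\subsection{Model for a Single Histogram}

Let $0=\tau_0<\dots<\tau_M=1$ be nonrandom, and let $B_m=(\tau_{m-1},\tau_m]$ for $m=1,\dots,M$. These bins, their number $M=M_n$ and their largest width $\Delta$ may depend on $n$. Put $B_0=\R\setminus(0,1]$, and for a density $f$ write $p(f)=(p_m(f))_{m=0}^M$ with $p_m(f)=\int_{B_m}f$. We observe the counts $\bm v=(v_0,\dots,v_M)$ of $n$ independent draws from a density $g^*$ on $[0,1]$, so that $v_0=0$.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The model of \citet{warr} is
\begin{equation}\label{eq:model}
\begin{split}
\bm v\mid g&\sim\text{Multinomial}(n,p(g)),\\
g(x)&=\sum_{i=1}^K w_i\,\phi_{\sigma_i}(x-\mu_i),\\
\bm w\mid K&\sim\text{Dirichlet}(\gamma,\dots,\gamma).
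\end{split}
\end{equation}
Given $K$, the means are i.i.d.\ with density $g_\mu$, the scales are i.i.d.\ with law $\Pi_\sigma$, and the weights, means and scales are independent. Ordering the means would not change the law of $g$. The prior, including $\gamma>0$, does not depend on $n$.

Let $T$ replace a function on $[0,1]$ by its average on each bin. The binned density is $g_b=Tg$. Functions on $[0,1]$ are extended by zero. We write $h^2(f_1,f_2)=\frac12\int(\sqrt{f_1}-\sqrt{f_2})^2$, and use the same notation for probability vectors.

\subsection{Posterior consistency of the mixture density}

For $\beta>0$ and $L\ge2$, let $\cC(\beta,L)$ be the set of densities $g^*\ge1/L$ on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last being H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We use the following conditions.
\begin{enumerate}
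\item The true density belongs to $\cC(\beta,L)$.
\item The number of bins satisfies $M\le n^b$ for a fixed integer $b\ge1$.
\item For large $k$, $\Pi(K=k)\ge\exp(-C_Kk\log k)$. The density $g_\mu$ has a positive lower bound on a neighborhood of $[0,1]$. For small $t$, $\Pi_\sigma([t,2t])\ge c_\sigma t^{r_\sigma}$. Here $C_K,c_\sigma,r_\sigma$ are positive constants.
\end{enumerate}
Conditions 1 and 3 are those of \citet{warr}, and Condition 2 replaces their prescribed binning. The next condition is optional and affects only logarithmic factors.
\begin{enumerate}[resume]
\item For some $c>0$, either $\Pi(K\ge k)\le\exp(-ck\log k)$ for all large $k$, or $\Pi_\sigma((0,t])\le t^c$ for all small $t$.
\end{enumerate}
It holds for a shifted Poisson prior on $K$. It also holds for gamma or half-Cauchy priors on the scales, whatever the prior on $K$.

Define
\[
J_n=\Big(\frac n{\log n}\Big)^{1/(2\beta+1)},\qquad
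\eps_n=J_n^{-\beta},\qquad
k_n=\begin{cases}J_n&\text{if Condition 4 holds,}\\ J_n\log n&\text{otherwise,}\end{cases}
\]
and
\[
\bar\eps_n=\max\Big\{\eps_n,\sqrt{\min(k_n,M)\,(\log n)/n}\Big\}.
\]
Thus $\bar\eps_n\asymp\eps_n$ if Condition 4 holds or $M=O(J_n)$, and $\bar\eps_n\le\eps_n\sqrt{\log n}$ in every case. We say that a property of $g$ holds \emph{a posteriori} if the expected posterior probability that it fails tends to zero, uniformly over the true densities considered.

\begin{theorem}\label{thm:mixture}
Under Conditions 1--3, there is $A<\infty$ such that, a posteriori,
\[
\|g-g^*\|_1\le A(\eps_n+k_n\Delta)
\qquad\text{and}\qquad
h(g,g^*)\le A\big(\bar\eps_n+\sqrt{k_n\Delta}\big).
\]
Moreover, a posteriori there is a union $U$ of at most $Ak_n$ of the bins $B_1,\dots,B_M$, depending on $g$, such that
\[
\int_{\R\setminus U}|g-g^*|\le A\eps_n .
\]
\end{theorem}

So $g$ is consistent whenever $k_n\Delta\to0$, and it then attains the rate $\eps_n$ outside a set of vanishing length. This covers the binning of \citet{warr} for every $\beta>1$, with no additional assumption. Under Condition 4, the $L^1$ rate on the whole line is $\eps_n$ once $\Delta\lesssim(\log n/n)^{(\beta+1)/(2\beta+1)}$.

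The next result shows that the requirement $J_n\Delta\to0$ cannot be weakened.

\begin{theorem}\label{thm:threshold}
Fix $\beta>0$, and let the bins be equal, with $n^{1/b}\le M_n\le n^b$. Suppose that $M_n/J_n$ does not tend to infinity. Then there are a prior satisfying Conditions 3 and 4, a constant $L$, sample sizes $n_j\to\infty$ and densities $g_j^*\in\cC(\beta,L)$ such that, along $n=n_j$,
\[
E_{g_j^*}\,\Pi\big(\|g-g_j^*\|_1>1\mid\bm v\big)\to1 .
\]
If $\beta$ is not an integer, $g_j^*$ can be taken to be the same for all $j$.
\end{theorem}

For such bins, Theorems~\ref{thm:mixture} and~\ref{thm:threshold} give an exact criterion. The posterior of $g$ is $L^1$-consistent, uniformly on $\cC(\beta,L)$ for every $L$ and for every prior satisfying Conditions 3 and 4, if and only if $M_n/J_n\to\infty$. In particular, when $\beta<1$, the mixture density can be inconsistent at a fixed truth while every hypothesis of Theorem~1 of \citet{warr} holds.

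\subsection{Posterior consistency of a refined binned density}

Below the threshold one should report a function of the bin probabilities. The step function $g_b$ has bias of order $\Delta$ in general, however smooth $g^*$ is. We remove this bias by a fixed linear map.

Let $\psi(y)=\frac e{\pi y}e^{-z}\sin z$, with $z=(y-1)^{1/4}/\sqrt2$, for $y\ge1$, and let $\psi(y)=0$ otherwise. This function decays faster than any power, $\int\psi=1$, and $\int y^r\psi(y)\,dy=0$ for all integers $r\ge1$ \citep[Chapter VI, \S3.2]{stein}. It is absolutely continuous with $\psi'\in L^1$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. With $t=4\|\psi'\|_1\Delta$, put
\[
Su(x)=\int\psi(y)\big\{(\chi u)(x+ty)+((1-\chi)u)(x-ty)\big\}\,dy,\qquad x\in[0,1].
\]
The \emph{refined binned density} is
\begin{equation}\label{eq:refined}
g_r=\sum_{i\ge0}Q^ig_b,\qquad Q=(I-T)S .
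\end{equation}
The series converges geometrically, and $g_r$ has the same mass as $g$ in each of $B_1,\dots,B_M$ (Lemma~\ref{lem:refine}). The map depends on the bins but not on $\beta$ or $L$. We write $g_r^+$ for the positive part of $g_r$.

\begin{theorem}\label{thm:refined}
\begin{enumerate}[label=(\alph*)]
\item Under Conditions 1--3, there is $A<\infty$ such that, a posteriori,
\[
\|g_r-g^*\|_1\le A(\eps_n+\Delta^\beta),\qquad
h(g_r^+,g^*)\le A(\bar\eps_n+\Delta^\beta),
\]
and $h(g_b,g^*)\le A(\bar\eps_n+\Delta^{\min(\beta,1)})$.
\item For equal bins and under Conditions 2--4, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \sup_{g^*\in\cC(\beta,L)}E_{g^*}\,\Pi\big(\|g_r-g^*\|_1\ge c(\eps_n+\Delta^\beta)\mid\bm v\big)\ge\tfrac12 .
\]
The same holds with $g$ in place of $g_r$.
\end{enumerate}
\end{theorem}

The bound for $g_b$ contains Theorem~1 of \citet{warr}. With their bins and $\beta>1$ we have $\Delta^\beta=o(\eps_n)$. The same posterior therefore yields the exponent $\beta/(2\beta+1)$ in place of $1/3$. Part (b) shows that the logarithm in $\eps_n$ is present for every prior satisfying Conditions 3 and 4.

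\section{Discussion}\label{sec:disc}

The mixture density fitted to a histogram can be trusted when the bins are much more numerous than the components needed to fit the truth. When they are not, the prior may decide the shape of $g$ within bins. The refined density \eqref{eq:refined} attains the rate $\eps_n+\Delta^\beta$ in both regimes, and it can be computed from existing posterior draws.

Some questions remain. The term $k_n\Delta$ in Theorem~\ref{thm:mixture} gives the correct consistency threshold under Condition 4, but we do not claim that it is the exact rate when $\eps_n\ll k_n\Delta\ll1$. The scale prior in Theorem~\ref{thm:threshold} is built for the purpose, and particular regular priors may behave better below the threshold. Finally, inverse-gamma priors on the variances violate Condition 3, so they are covered neither here nor by the theorem of \citet{warr}.

\appendix

\section{Proof of Theorem \ref{thm:mixture}}

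Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\beta,L,b$ and the prior, and $n$ is large. Write $p^*=p(g^*)$ and $N_n=n\eps_n^2=J_n\log n$. Let $\cG_k$ be the set of normal mixtures with at most $k$ components. Let $\cG_k^+$ be the set of mixtures $g$ with $\sup_{[0,1]}|g-\tilde g|\le n^{-2}$ for some $\tilde g\in\cG_k$. For such a pair, $\|p(g)-p(\tilde g)\|_1\le2n^{-2}$.

Put
\[
\cL(g)=\prod_{m=1}^M\big(p_m(g)/p_m^*\big)^{v_m},\qquad Z=\int\cL\,d\Pi .
\]
We use the usual testing approach \citep{gv17}. For any set $\mathcal S$, any test $\varphi(\bm v)$ and any $z>0$, Bayes' formula and Fubini's theorem give
\begin{equation}\label{eq:bayes}
E_{g^*}\Pi(\mathcal S\mid\bm v)\le P_{g^*}(Z<z)+E_{g^*}\varphi+z^{-1}\int_{\mathcal S}E_g(1-\varphi)\,d\Pi(g).
\end{equation}
Suppose that $\sum_{m\ge1}p_m^{*2}/p_m(g)\le1+x/n$ on a set $\mathcal B$. Then $E_{g^*}\cL(g)^{-1}\le e^x$ on $\mathcal B$, and the inequalities of Jensen and Markov give
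\begin{equation}\label{eq:evidence}
P_{g^*}\big(Z<e^{-2x}\Pi(\mathcal B)\big)\le e^{-x}.
\end{equation}
To check the hypothesis we use the Cauchy--Schwarz inequality on each bin:
\begin{equation}\label{eq:chi}
\sum_{m\ge1}\frac{p_m^{*2}}{p_m(g)}\le\int_0^1\frac{g^{*2}}g=1+p_0(g)+\int_0^1\frac{(g-g^*)^2}g .
\end{equation}

Six lemmas are needed. Condition 3 does not say where $\Pi_\sigma$ puts its mass within a dyadic interval, so the first lemma must work with prescribed scales.

\begin{lemma}[Positive approximation without logarithmic loss]\label{lem:approx}
Let $s_i\in[2^{-i},2^{1-i}]$, $i\ge0$, be arbitrary. For $g^*\in\cC(\beta,L)$ and $J\ge J_0$, there is $f\in\cG_{CJ}$ with
\begin{equation}\label{eq:approx}
\sup_{[0,1]}|f-g^*|\le CJ^{-\beta},\qquad p_0(f)\le CJ^{-2\beta}.
\end{equation}
Its means lie in $[-J^{-2\beta},1+J^{-2\beta}]$, and its scales are members of $\{s_i\}$ lying in $[J^{-2\beta-1}/2,\,1/\log J]$. The constants $C$ and $J_0$ depend only on $\beta$ and $L$.
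\end{lemma}

\begin{proof}
\emph{Step 1: a periodic approximation.} Extend $g^*$ to a $2\pi$-periodic function $G\ge1/(2L)$ with $\beta$-H\"older norm at most $C$. Let $\mathcal E_j(u)$ be the uniform distance from $u$ to the trigonometric polynomials of degree at most $2^j$. Fix an integer $\ell>\beta$. By Jackson's theorem,
\[
\mathcal E_j(G)\le a_j:=C2^{-j\beta},\qquad \mathcal E_j(u)\le C2^{-j\ell}\|u^{(\ell)}\|_\infty .
\]
Let $j_0$ be a large constant and $j_1=\lceil\log_2J\rceil$. For $j=j_0,\dots,j_1$ we construct periodic error functions $e_j$ with
\begin{equation}\label{eq:induction}
\|e_j\|_\infty+2^{-j\ell}\|e_j^{(\ell)}\|_\infty\le\eta a_j .
\end{equation}
Here $\eta\in(0,1]$ is a constant chosen as follows. If \eqref{eq:induction} holds at all earlier levels, then $G_j=G-\sum_{j_0\le i<j}e_i$ satisfies
\[
\mathcal E_j(G_j)\le a_j\Big(1+C\eta\sum_{r\ge1}2^{-r(\ell-\beta)}\Big),
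\]
and we take $\eta$ so small that this is at most $2a_j$.

At level $j$, choose $P_j$ of degree at most $2^j$ with $\|G_j-P_j\|_\infty\le2a_j$, and set
\[
W_{j_0}=P_{j_0}-10\sum_{j_0\le i<j_1}a_i,\qquad W_j=P_j-P_{j-1}+10a_{j-1}\quad(j>j_0).
\]
For $j>j_0$ we have $\|P_j-P_{j-1}\|_\infty\le5a_{j-1}$, so $5a_{j-1}\le W_j\le15a_{j-1}$. Fix $j_0$ so large that $W_{j_0}\ge1/(4L)$. At every level we then have $\max W_j\le C_1\min W_j$ and $\max W_j\le C_1a_j$, for a constant $C_1\ge1$.

Fix an integer $q\ge0$ with $\exp(2^{1-2q})-1\le1/C_1$. With $s=s_{j+q}$, put
\[
c_j=\sum_{r\ge0}\frac{(-s^2/2)^r}{r!}W_j^{(2r)} .
\]
Comparing Fourier coefficients gives $\phi_s*c_j=W_j$. Bernstein's inequality $\|W_j^{(2r)}\|_\infty\le2^{2rj}\|W_j\|_\infty$ gives $\|c_j-W_j\|_\infty\le\min W_j$. Hence $0\le c_j\le2C_1a_j$.

Take a grid on $\R$ with spacing $2\pi2^{-j}/D$, where $D$ is an integer. Form a positive measure $\nu_j$ by moving the mass of $c_j(y)\,dy$ in each cell to the left endpoint of the cell. Define $e_j=\phi_s*\nu_j-W_j$. For $r=0$ and $r=\ell$,
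\[
\|e_j^{(r)}\|_\infty\le\|c_j\|_\infty\,\frac{2\pi2^{-j}}D\,\|\phi_s^{(r+1)}\|_1\le\frac CD\,a_j2^{jr},
\]
where $C$ does not depend on $D$ or $j$. A large constant $D$ gives \eqref{eq:induction} and completes the induction.

Since $\sum_jW_j=P_{j_1}$, the positive combination $F=\sum_j\phi_{s_{j+q}}*\nu_j$ satisfies
\[
\|F-G\|_\infty=\|P_{j_1}-G_{j_1}+e_{j_1}\|_\infty\le CJ^{-\beta}.
\]
Call the mixing measure attached to the scale $s_i$ \emph{level $i$}. A nonempty level $i$ is a lattice with spacing of order $s_i$ and atoms of mass at most $Cs_i$. Altogether $O(J)$ atoms lie in $[0,1]$.

\emph{Step 2: the endpoints.} Let $\Lambda=\log J$ and $i^*=\lceil(2\beta+1)\log_2J\rceil$, so that $i^*>j_1+q$ for large $J$. Let $Y_i$ be the set of points within $\Lambda s_i$ of $\{0,1\}$.

For $i=0,\dots,i^*-1$ in turn, remove from level $i$ its current restriction $\lambda$ to $Y_i$, and add to level $i+1$ a measure $\lambda'$ built as follows. Convolve $\lambda$ with the restriction of $N(0,s_i^2-s_{i+1}^2)$ to $[-\Lambda s_i,\Lambda s_i]$. Cover the support of the result by $O(\Lambda\sqrt J)$ disjoint intervals of length at most $s_{i+1}/\sqrt J$. On each, use Carath\'eodory's theorem to replace the measure by a positive one with at most $d$ atoms and the same moments of orders $0,\dots,d-1$. The Gaussian convolution identity and Taylor's formula give
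\[
\|\phi_{s_i}*\lambda-\phi_{s_{i+1}}*\lambda'\|_\infty\le C_d\,\lambda(\R)\,s_{i+1}^{-1}\big(e^{-\Lambda^2/2}+J^{-d/2}\big).
\]
These operations never increase mass, so $\lambda(\R)\le C\sum_i\Lambda s_i\le C\Lambda$. For a large fixed $d$, they change $F$ by at most $J^{-\beta}$ in total, and they create $O(\Lambda^2\sqrt J)$ atoms.

Now delete, at each level $i$, all atoms outside $[0,1]\cup Y_i$. For $|y|\ge\Lambda s$ we have $\phi_s(y)\le\sqrt2e^{-\Lambda^2/4}\phi_{\sqrt2s}(y)$. The deletion therefore changes the function on $[0,1]$ by at most $J^Ce^{-\Lambda^2/4}\le J^{-\beta}$. The remaining function $f_0$ has $O(J)$ terms, is bounded by $C$ on $\R$, and is within $CJ^{-\beta}$ of $g^*$ on $[0,1]$.

A remaining atom at a level $i<i^*$ lies in $[0,1]\setminus Y_i$, which forces $s_i<1/\Lambda$. A remaining atom at level $i^*$ lies within $\Lambda s_{i^*}$ of $[0,1]$. Put $\xi=2\Lambda s_{i^*}\le J^{-2\beta}$. Every remaining component has at most a fraction $2e^{-\Lambda^2/2}$ of its mass outside $[-\xi,1+\xi]$. As $f_0\le C$, it follows that $\int_{B_0}f_0\le CJ^{-2\beta}$. Take $f=f_0/\int f_0$.
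\end{proof}

\begin{lemma}[Prior thickness]\label{lem:prior}
Under Conditions 1 and 3, for large $J$ and a suitable $C$, the set of mixtures satisfying \eqref{eq:approx} has prior probability at least $\exp(-CJ\log J)$. Consequently $P_{g^*}(Z<e^{-CN_n})\to0$, uniformly in $g^*$.
\end{lemma}

\begin{proof}
Let $\delta=J^{-6\beta-2}$. Split $[2^{-i},2^{1-i}]$ into $\lceil1/\delta\rceil$ equal intervals, let $I_i$ be one with the largest $\Pi_\sigma$-mass, and choose $s_i\in I_i$. Take $f$ from Lemma~\ref{lem:approx}. By splitting components, we may assume that it has exactly $k=\lceil CJ\rceil$ of them, with weights $\bm w^0$ and $w_k^0\ge1/k$.

We require that $K=k$, that each mean be within $\delta$ of the corresponding mean of $f$, and that each scale lie in the corresponding $I_i$. By Condition 3, this has probability at least $e^{-C_Kk\log k}J^{-Ck}$.

With $\delta'=\delta/(4k^2)$, we also require $w_i-w_i^0\in[\delta',2\delta']$ for $i<k$. Then all weights are at least $\delta'$, and $\|\bm w-\bm w^0\|_1\le\delta$. The Dirichlet density is at least $e^{-Ck}(\delta')^{k\gamma}$ on this cube, so the cube has probability at least $J^{-Ck}$.

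Under these requirements, $\|g-f\|_\infty+\|g-f\|_1\le C\delta J^{4\beta+2}=CJ^{-2\beta}$. This proves the first claim. For the second, take $J=J_n$ and apply \eqref{eq:chi} and \eqref{eq:evidence} with $x=CN_n$.
\end{proof}

\begin{lemma}[Sign changes and wide components]\label{lem:signs}
\begin{enumerate}[label=(\alph*)]
\item A linear combination of $k$ normal densities and a constant changes sign at most $2k$ times.
\item Let $t\le1/2$ and let $d\ge1$ be an integer. Consider a positive combination of normal densities with total weight at most one and all scales at least $t$. There is another, with the same total weight and at most $C_dt^{-2}$ terms, that is within $C_dt^d$ of it on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\citet{kmv} show that a nonzero linear combination of $k$ normal densities with distinct variances has at most $2(k-1)$ real zeros. Strict alternation of signs at finitely many points persists if we perturb the variances slightly and replace the constant by a multiple of a very wide normal density. This gives (a).

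For (b), take a grid in $[0,1]$ with $O(t^{-2})$ points and mesh at most $t^2$. By Carath\'eodory's theorem, $C_dt^{-2}$ of the components can be reweighted to match the total weight and the derivatives of orders $0,\dots,d$ at the grid points. The Taylor remainder is at most $C_dt^{-d-2}t^{2(d+1)}=C_dt^d$.
\end{proof}

\begin{lemma}[Effective number of components]\label{lem:order}
Let $\theta>0$ and $n^\theta\le u_n=o(n)$, and suppose that $P_{g^*}(Z<e^{-u_n})\to0$ uniformly over the true densities considered. Then $K\le Cu_n$ a posteriori. Under Condition 4, also $g\in\cG^+_{Cu_n/\log n}$ a posteriori. Here $C$ depends only on $\theta$ and the prior.
\end{lemma}

\begin{proof}
Given $K=k$, write $w_i=X_i/\sum_lX_l$ with independent $\text{Gamma}(\gamma,1)$ variables $X_i$. Let $\xi_i\in(0,1)$ be the mass that the $i$th normal density gives to $B_0$. The $\xi_i$ are i.i.d.\ and independent of the $X_i$. With $c_0=E\xi_1/2>0$, Chernoff's bound gives
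\[
\Pi\big(p_0(g)\le c_0\mid K=k\big)=P\Big(\sum_{i\le k}X_i(\xi_i-c_0)\le0\Big)\le e^{-ck}.
\]
So $\{K>C_1u_n,\ p_0(g)\le c_0\}$ has prior probability at most $e^{-2u_n}$ if $C_1$ is large. By \eqref{eq:bayes} with $\varphi=0$, any set of such prior probability is negligible a posteriori. The set $\{p_0(g)>c_0\}$ is negligible too, since the test $\varphi=\mathbf 1(v_0>0)$ has errors $0$ and at most $(1-c_0)^n$. Hence $K\le C_1u_n$ a posteriori.

Let $k=\lceil C_2u_n/\log n\rceil$ with $C_2$ large. Under the first alternative of Condition 4, $\Pi(K\ge k)\le e^{-2u_n}$. Under the second, put $t=n^{-\theta/3}$. The prior probability that $K\le C_1u_n$ and at least $k$ scales are below $t$ is at most $2^{C_1u_n}t^{ck}\le e^{-2u_n}$. By Lemma~\ref{lem:signs}(b), the components with scale at least $t$ can be replaced by $O(n^{2\theta/3})=o(k)$ components, with error at most $n^{-2}$ on $[0,1]$.
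\end{proof}

By Lemmas~\ref{lem:prior} and~\ref{lem:order}, $g\in\cG_k^+$ a posteriori, for some $k$ with $J_n\le k\le Ck_n$. For the rest of this section we fix this $k$, and a mixture $f\in\cG_{CJ_n}$ satisfying \eqref{eq:approx} with $J=J_n$. Thus
\begin{equation}\label{eq:f}
\|f-g^*\|_1+h(f,g^*)\le C\eps_n,\qquad p_0(f)\le C\eps_n^2,\qquad\sup_{[0,1]}f\le C .
\end{equation}

\begin{lemma}[Contraction of the bin probabilities]\label{lem:bins}
Under Conditions 1--3, $\|p(g)-p^*\|_1\le C\eps_n$ and $h(p(g),p^*)\le C\bar\eps_n$ a posteriori.
\end{lemma}

\begin{proof}
Let $g\in\cG_k^+$, with approximant $\tilde g$, and suppose that $\|p(g)-p^*\|_1>A\eps_n$. Let $U$ be the union of the bins $B_m$, $m\ge1$, with $p_m(f)>p_m(\tilde g)$. The function $f-\tilde g$ is analytic and has at most $Ck$ sign changes, so $U$ consists of at most $Ck$ intervals. By \eqref{eq:f}, for large $A$,
\[
\int_U(g^*-g)\ge\tfrac12\|p(f)-p(\tilde g)\|_1-p_0(f)-C\eps_n\ge A\eps_n/4 .
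\]

Let $\mathcal U$ be the class of unions of at most $Ck$ intervals with endpoints among the $\tau_m$. The empirical measure $\mathbb P_n$ is observed on $\mathcal U$. For a class of VC dimension $d$, the expected uniform deviation of $\mathbb P_n$ is at most $C\sqrt{d/n}$ \citep[Chapters 3--4]{devroye}. Here $d\le Ck\le CN_n$, so this bound is $C\eps_n$. Reject when
\[
\sup_{U\in\mathcal U}\Big|\mathbb P_n(U)-\int_Ug^*\Big|>A\eps_n/8 .
\]
For large $A$, the type I error tends to zero by the bounded differences inequality. By Hoeffding's inequality, the type II error at $g$ is at most $\exp(-A^2N_n/32)$. The first claim follows from \eqref{eq:bayes} and Lemma~\ref{lem:prior}.

For the second claim, let $\Phi$ be the standard normal distribution function. Consider the lines
\[
\mu+\sigma\,\Phi^{-1}\big(i/(nM)\big)=\tau_m,\qquad0<i<nM,\quad0\le m\le M,
\]
in the $(\mu,\sigma)$ plane. By Condition 2 they determine at most $n^C$ faces. Two normal distributions in the same face have distribution functions within $1/(nM)$ at every $\tau_m$, and so bin probability vectors within $4/n$ in $\ell^1$. Discretizing the weights as well, we cover $\{p(g):g\in\cG_k^+\}$ by $n^{Ck}$ balls of $\ell^1$ radius $C/n$. The whole simplex is covered by $n^{CM}$ such balls. So $\exp(Cn\bar\eps_n^2)$ Hellinger balls of radius $\bar\eps_n$ suffice.

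For any probability vector $q$, there is a test of $p^*$ against $\{p:h(p,q)<h(q,p^*)/2\}$ with both errors at most $\exp(-cnh^2(q,p^*))$, where $c$ is universal \citep[Appendix D]{gv17}. Take the maximum of these tests over the centers of the balls that meet $\{h(p,p^*)>A\bar\eps_n\}$. For large $A$ both of its errors are at most $\exp(-cA^2n\bar\eps_n^2/2)$. Apply \eqref{eq:bayes} again.
\end{proof}

\begin{lemma}[From bin probabilities to the mixture density]\label{lem:unbin}
Let $g\in\cG_k$. There is a union $U$ of at most $Ck$ of the bins $B_1,\dots,B_M$ such that
\[
\int_{\R\setminus U}|g-g^*|\le\|p(g)-p^*\|_1+C\eps_n,\qquad
\int_U|g-g^*|\le\|p(g)-p^*\|_1+Ck\Delta .
\]
Moreover, $h(g,g^*)\le C\{h(p(g),p^*)+\eps_n+\sqrt{k\Delta}\}$.
\end{lemma}

\begin{proof}
For $\lambda>0$, let $I_\lambda$ be the set of $m\ge1$ such that $g-\lambda f$ takes both signs on $B_m$. By Lemma~\ref{lem:signs}(a), $|I_\lambda|\le Ck$ for every $\lambda$. Let $U=\bigcup_{m\in I_1}B_m$. For $m\ge1$ outside $I_1$,
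\[
\int_{B_m}|g-g^*|\le|p_m(g)-p_m(f)|+\int_{B_m}|f-g^*|\le|p_m(g)-p_m^*|+2\int_{B_m}|f-g^*| .
\]
Also $\int_{B_0}|g-g^*|=|p_0(g)-p_0^*|$. Summing gives the first bound. The second follows from $\int_U|g-g^*|\le\int_U(g-g^*)+2\int_Ug^*$.

Now write $p=p(g)$ and $q=p(f)$. The classical identity $\sqrt{xy}=\frac14\int_0^\infty\min(x,\lambda y)\lambda^{-3/2}d\lambda$ gives
\[
h^2(g,f)-h^2(p,q)=\frac14\int_0^\infty\sum_{m=0}^M\Big\{\min(p_m,\lambda q_m)-\int_{B_m}\min(g,\lambda f)\Big\}\frac{d\lambda}{\lambda^{3/2}} .
\]
Only the indices in $I_\lambda\cup\{0\}$ contribute. By \eqref{eq:f}, their total $q$-mass is at most $y=C(k\Delta+\eps_n^2)$. By Minkowski's inequality, their total $p$-mass is at most $x=(\sqrt y+\sqrt2\,h(p,q))^2$. The sum is therefore at most $\min(x,\lambda y)$, and the same identity yields
\[
h^2(g,f)\le h^2(p,q)+\sqrt{xy}\le h^2(p,q)+x .
\]
Finally use \eqref{eq:f}, the bound $h(q,p^*)\le h(f,g^*)$ and the triangle inequality.
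\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
A posteriori, $g\in\cG_k^+$ and the bounds of Lemma~\ref{lem:bins} hold. Apply Lemma~\ref{lem:unbin} to the approximant $\tilde g$. Since $g^*$ vanishes on $B_0$, each distance in that lemma depends on a mixture only through its restriction to $[0,1]$ and its mass on $B_0$. Replacing $\tilde g$ by $g$ thus changes each distance by $O(1/n)=o(\eps_n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:threshold}}

We consider only an infinite set of sample sizes on which $M_n/J_n$ is bounded. The constants $\lambda$, $r$ and $\gamma\ge4$ are fixed below and depend only on $b$ and $\beta$. In this section $c$ and $C$ depend only on $b$ and $\beta$, and in particular not on $\gamma$. How large $j$ must be may depend on all constants.

For sample sizes $n_1<n_2<\cdots$ from this set, write $M_j=M_{n_j}$ and
\[
a_j=\lambda\sqrt{\frac{M_j\log n_j}{n_j}},\qquad
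\zeta_j(x)=\frac{\pi a_j}2\Big\{\sin(\pi M_jx)-\int_0^1\sin(\pi M_jy)\,dy\Big\}.
\]
Since $M_j=O(J_{n_j})$, we have $a_j=O(\eps_{n_j})$ and $a_j=O(M_j^{-\beta})$. Choose the $n_j$ to increase so fast that:
\begin{enumerate}[label=(\roman*)]
\item $n_j\ge2^{j+1}$, $M_{j+1}\ge2M_j$ and $M_{j+1}^{-1/3}<e^{-2n_j}/2$;
\item $\sum_i\|\zeta_i\|_\infty\le1/\gamma$ and $\sum_{i>j}\|\zeta_i\|_\infty\le n_j^{-2}$;
\item each of $1$ and $1+\sum_{i<j}\zeta_i$ is within $n_j^{-2}$ on $[0,1]$ of a mixture with at most $M_j^{2/3}$ components.
\end{enumerate}
Lemma~\ref{lem:approx}, with a large smoothness index, makes (iii) possible. Indeed, both densities are positive and infinitely differentiable, both are determined before $n_j$ is chosen, and $M_j\ge n_j^{1/b}$.

If $\beta$ is an integer, put $g_j^*=1+\zeta_j$. Otherwise put $g_j^*=1+\sum_i\zeta_i$ for all $j$. This lacunary series is $\beta$-H\"older, as one sees by differentiating $\lfloor\beta\rfloor$ times and splitting the sum at $M_i\approx1/|x-y|$. In both cases $g_j^*\in\cC(\beta,L)$ for a fixed $L$.

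The prior has $\Pi(K=k)=1/\{(e-1)k!\}$ for $k\ge1$, means uniform on $[-1,2]$, Dirichlet parameter $\gamma$, and
\[
\Pi_\sigma=\tfrac12\,\text{Beta}(r,1)+\sum_{j\ge1}2^{-j-1}\,\text{Uniform}\big(e^{-2n_j}/2,\ e^{-2n_j}\big).
\]
It satisfies Conditions 3 and 4.

Fix a large $j$ and drop it from the notation. We have $|g^*-1|\le1/\gamma$. There is also a mixture $u$ with at most $M^{2/3}$ components such that, uniformly in $m\ge1$,
\begin{equation}\label{eq:alternate}
Mp_m^*=Mp_m(u)+(-1)^{m+1}a+o(a).
\end{equation}

Call a component a \emph{spike} if $\sigma_i\le e^{-2n}$, and \emph{intermediate} if $e^{-2n}<\sigma_i<M^{-1/3}$. By (i), a component is a spike with prior probability $\omega\ge1/n$, and it is intermediate with prior probability at most $M^{-r/3}$. Let $H$ be the number of intermediate components. Among $B_1,\dots,B_M$, let $O$ bins be \emph{occupied} by the mean of a spike, and call the other $V=M-O$ bins \emph{vacant}. Put
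\[
\rho=(Mn)^{-1/2},\qquad h=h(p(g),p^*),\qquad D=\sum_{i=1}^K\{Kw_i-1-\log(Kw_i)\}=-\sum_{i=1}^K\log(Kw_i).
\]
The Dirichlet density equals $d_Ke^{-(\gamma-1)D}$, with $d_K=\Gamma(K\gamma)\Gamma(\gamma)^{-K}K^{-K(\gamma-1)}$. We have
\begin{equation}\label{eq:dK}
(K-1)!\le d_K\le e(K\gamma)^K .
\end{equation}
The lower bound holds because $D\ge0$. The upper bound follows from $x^{x-1}e^{-x}\le\Gamma(x)\le x^xe^{1-x}$ for $x\ge1$.

Let $\mathcal R$ be the event that $K\le4bM$ and no mean is within $e^{-n}$ of any $\tau_m$. On $\mathcal R$, each spike has all but a fraction $e^{-n}$ of its mass in the set $B_m$ that contains its mean.

The proof compares marginal likelihoods up to a factor $e^{O(M)}$. It rests on three lemmas.

\begin{lemma}[Likelihood bounds]\label{lem:lik}
With probability tending to one,
\[
Z\ge e^{-CM}(\omega\rho)^M\qquad\text{and}\qquad\cL(g)\le e^{4M-nh^2}\ \text{ for all }g .
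\]
Moreover, $E_{g^*}\Pi(\mathcal R^c\mid\bm v)\to0$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the event that $K=M$ and that each $B_m$, $m\ge1$, has a spike centered in its middle half, with weight within $\rho$ of $p_m^*$. Since $M\rho\to0$, on $\mathcal B$ we have $Mw_i\ge1-2/\gamma$. Hence $(\gamma-1)D\le4M$ and $\sum_{m\ge1}p_m^{*2}/p_m(g)\le1+3M/n$ on $\mathcal B$.

The admissible weights form a translate of $\{z\in[-\rho,\rho]^{M-1}:|\sum z_m|\le\rho\}$. This set has volume at least $(2\rho)^{M-1}/M$, because a sum of independent symmetric uniform variables has a symmetric unimodal density. By \eqref{eq:dK},
\[
\Pi(\mathcal B)\ge\frac1{2\,M!}\cdot M!\Big(\frac\omega{6M}\Big)^M\cdot(M-1)!\,e^{-4M}\,\frac{\rho^M}M\ge e^{-CM}(\omega\rho)^M .
\]
The bound on $Z$ follows from \eqref{eq:evidence} with $x=3M$. It exceeds $n^{-3M}$, since $\omega\rho\ge n^{-2}$. On the other hand,
\[
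\Pi(\mathcal R^c)\le\frac1{(4bM)!}+CMe^{-n}\le n^{-4M}+CMe^{-n}=o(n^{-3M}),
\]
where we used $M\log n=o(n)$. So \eqref{eq:bayes} gives the last claim.

Let $\hat p=\bm v/n$. Pearson's statistic $n\sum_{m\ge1}(\hat p_m-p_m^*)^2/p_m^*$ has mean $M-1$ and variance at most $2M+n^{-1}\sum_{m\ge1}1/p_m^*=O(M)$. It is thus at most $2M$ with probability tending to one. On that event, $2nh^2(\hat p,p^*)\le n\,\mathrm{KL}(\hat p,p^*)\le2M$, where $\mathrm{KL}$ is the Kullback--Leibler divergence. Therefore
\[
\log\cL(g)=n\,\mathrm{KL}(\hat p,p^*)-n\,\mathrm{KL}(\hat p,p(g))\le2M-2nh^2(\hat p,p(g))\le4M-nh^2.\qedhere
\]
\end{proof}

\begin{lemma}[Cost of vacant bins]\label{lem:vacant}
There is $C_*$, depending only on $b$ and $\beta$, such that on $\mathcal R$
\[
V\log n\le C_*\big(H\log n+D+\lambda^{-2}nh^2\big)+M .
\]
\end{lemma}

\begin{proof}
Call $B_m$, $m\ge1$, \emph{misfitted} if $M|p_m(g)-p_m^*|>a/2$. Such a bin contributes at least $ca^2/M$ to $h^2$, so there are at most $Cnh^2/(\lambda^2\log n)$ of them. Call a component \emph{light} if $w_i<5a/M$. Then $Kw_i\le20ba\le n^{-\beta/(2\beta+2)}$, so there are at most $CD/\log n$ light components.

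By Lemma~\ref{lem:signs}(b) with $t=M^{-1/3}$, the sum of the components that are not spikes is within $n^{-2}$ on $[0,1]$ of a combination $G$ with at most $H+CM^{2/3}$ terms. Let $x_m$ be the average of $G-u$ on $B_m$, and let $y_m$ be the total weight of the spikes centered in $B_m$. If $B_m$ is not misfitted, \eqref{eq:alternate} gives
\[
\big|x_m+My_m-(-1)^{m+1}a\big|\le a/2+o(a).
\]

Group the bins into pairs $(B_{2l-1},B_{2l})$. Consider a pair that contains a vacant bin, no misfitted bin and no light spike. If both bins are vacant, then $x_{2l-1}>0>x_{2l}$, so $G-u$ changes sign within the pair. Otherwise $x_m>-2a$ on the vacant bin, while on the occupied bin $My_m\ge5a$ and so $x_m<-2a$. Then $G-u+2a$ changes sign within the pair.

By Lemma~\ref{lem:signs}(a), there are at most $4H+CM^{2/3}$ such pairs. Counting the remaining pairs and a possible unpaired bin, we get
\[
V\le C\Big(H+M^{2/3}+\frac D{\log n}+\frac{nh^2}{\lambda^2\log n}\Big).
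\]
The claim follows because $M^{2/3}\log n=o(M)$.
\end{proof}

\begin{lemma}[Integration over the weights]\label{lem:weights}
For fixed $K$, means and scales in $\mathcal R$, the Lebesgue integral over the simplex satisfies
\[
\int e^{-nh^2/2}\,d\bm w\le\frac{C^M\rho^{O}}{(K-O)!}.
\]
\end{lemma}

\begin{proof}
If $O=0$, use the volume $1/(K-1)!$ of the simplex and $K\le4bM$. Otherwise select one spike in each occupied bin. Use as coordinates all weights except that of one selected spike. Fix the $K-O$ unselected weights, which range over a set of volume $1/(K-O)!$.

In $h^2$, keep only the bins of the other $O-1$ selected spikes. In such a bin, $p_m(g)$ is within $e^{-n}$ of $y+w$, where $w$ is the selected weight and $y\ge0$ is fixed. Ignoring these errors changes $nh^2$ by $o(1)$. The integral is then at most a constant times a product of $O-1$ factors of the form
\[
\int_0^\infty e^{-n(\sqrt{y+w}-\sqrt{p_m^*})^2/4}\,dw\le\int_0^\infty2z\,e^{-n(z-\sqrt{p_m^*})^2/4}\,dz\le C\Big(\sqrt{\frac{p_m^*}n}+\frac1n\Big)\le C\rho .
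\]
Finally, $1/\rho\le n\le e^M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Take $\lambda^2=6C_*$ and $r=9bC_*$, and let $\vartheta=(\gamma-1)/2\ge3C_*$. Let $\mathcal S$ be the part of $\mathcal R$ on which the spikes have total weight at most $3/4$. On $\mathcal S$,
\begin{equation}\label{eq:bad}
V+(K-O)+D\ge M/25 .
\end{equation}
Indeed, if $V$ and $K-O$ are both below $M/25$, then $K\ge O>24M/25$, and more than a fraction $24/25$ of the components are spikes. Since $D/K$ is the divergence from the uniform vector to $\bm w$, Pinsker's inequality gives $D\ge2K(24/25-3/4)^2\ge M/25$.

Lemma~\ref{lem:vacant} gives $e^{-\vartheta D-nh^2/2}\le e^{3M}n^{3C_*H-3V}$. Combining this with \eqref{eq:bad} and $e^\vartheta\le n$, we find that on $\mathcal S$
\[
e^{-(\gamma-1)D-nh^2}\le e^{3M-\vartheta M/25}\;e^{\vartheta(K-O)}\;n^{3C_*H-2V}\;e^{-nh^2/2}.
\]
We integrate over the weights by Lemma~\ref{lem:weights}, noting that $e^{\vartheta(K-O)}/(K-O)!\le\exp(e^\vartheta)\le e^M$.

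Next we integrate over the means and scales. If $O=l$, then some $l$ components are spikes. Since $n^{3C_*}M^{-r/3}\le1$,
\[
E_\Pi\big[n^{3C_*H}\mathbf 1(O=l)\mid K\big]\le\binom Kl\omega^l\big(1+n^{3C_*}M^{-r/3}\big)^{K-l}\le4^K\omega^l .
\]
Also $(\omega\rho)^ln^{-2(M-l)}\le(\omega\rho)^M$, and \eqref{eq:dK} gives $\Pi(K=k)\,d_k\le e(e\gamma)^k$. Summing over $l\le M$ and $K\le4bM$ yields
\[
\int_{\mathcal S}e^{-nh^2}\,d\Pi\le\big(C\gamma^{4b}e^{-\vartheta/25}\big)^M(\omega\rho)^M .
\]
By Lemma~\ref{lem:lik}, with probability tending to one,
\[
\Pi(\mathcal S\mid\bm v)\le\big(C\gamma^{4b}e^{-(\gamma-1)/50}\big)^M .
\]
As $C$ does not depend on $\gamma$, we can fix $\gamma$ so that the right side is at most $2^{-M}$.

The posterior therefore concentrates on $\mathcal R\setminus\mathcal S$. For a mixture in this set, consider the points within $e^{-n}$ of the mean of a spike. They carry mass at least $3/4-o(1)$ under $g$, and at most $CMe^{-n}$ under $g^*$. Hence $\|g-g^*\|_1\ge3/2-o(1)$.
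\end{proof}

\section{Proof of Theorem \ref{thm:refined}}

\begin{lemma}[Stability and bias of the refinement]\label{lem:refine}
The operator $R=\sum_{i\ge0}Q^i$ has norm at most $2$ on $L^q[0,1]$ for $1\le q\le\infty$, and $TR=T$. For $g^*\in\cC(\beta,L)$, we have $\|RTg^*-g^*\|_\infty\le C\Delta^\beta$.
\end{lemma}

\begin{proof}
Poincar\'e's inequality on each bin and Young's inequality give
\[
\|Qu\|_q\le\Delta\|(Su)'\|_q\le2\Delta t^{-1}\|\psi'\|_1\|u\|_q=\tfrac12\|u\|_q .
\]
So $R=(I-Q)^{-1}$ has norm at most $2$. Since $TQ=0$, we have $TR=T$.

The function $\chi g^*$ is $\beta$-H\"older on $[0,\infty)$, and $(1-\chi)g^*$ is $\beta$-H\"older on $(-\infty,1]$. Taylor's formula and the vanishing moments of $\psi$ give $\|Sg^*-g^*\|_\infty\le Ct^\beta$ on $[0,1]$. It remains to note that
\[
g^*-RTg^*=R(I-Q-T)g^*=R(I-T)(g^*-Sg^*).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refined}(a)]
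By Lemma~\ref{lem:refine}, $\|g_r-g^*\|_1\le2\|p(g)-p^*\|_1+C\Delta^\beta$. For the Hellinger bounds, put $d=\sqrt{g_b}-\sqrt{Tg^*}$, so that $\|d\|_2\le\sqrt2\,h(p(g),p^*)$. Since $g_b-Tg^*=d^2+2d\sqrt{Tg^*}$, Lemma~\ref{lem:refine} gives $g_r=g^*+u_1+u_2$ with
\[
\|u_1\|_1\le2\|d\|_2^2,\qquad\|u_2\|_2\le C(\|d\|_2+\Delta^\beta).
\]
As $g^*\ge1/L$, we have $|\sqrt{g_r^+}-\sqrt{g^*}|\le\sqrt{|u_1|}+\sqrt L\,|u_2|$ on $[0,1]$. Hence $h(g_r^+,g^*)\le C(\|d\|_2+\Delta^\beta)$. Similarly,
\[
h(g_b,g^*)\le\|d\|_2+\sqrt L\,\|Tg^*-g^*\|_\infty\le\|d\|_2+C\Delta^{\min(\beta,1)}.
\]
All three claims now follow from Lemma~\ref{lem:bins}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refined}(b)]
Choose $c_1\in(0,1)$ such that $1\pm c_1\nu^{-\beta}\sin(2\pi\nu x)$ belongs to $\cC(\beta,L)$ for every integer $\nu\ge1$. Let $\nu=\lceil\kappa J_n\rceil$, where the constant $\kappa$ is fixed below.

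Suppose first that $M<12\nu$, so that $\Delta^\beta\ge c\eps_n$. The two densities $1\pm c_1M^{-\beta}\sin(2\pi Mx)$ give the same law to $\bm v$, and their $L^1$ distance is $4c_1\Delta^\beta/\pi$. Every function is at least half this far from one of them. The claim follows in this case.

Suppose now that $M\ge12\nu$. Let $a=c_1\nu^{-\beta}$ and $g^*(x)=1+a\sin(2\pi\nu x)$. Apply the first part of Lemma~\ref{lem:prior} to the uniform density, with smoothness $2\beta+1$ and $J=\sqrt{J_n}$. This gives a set of prior probability $\exp(-o(na^2))$ on which $\sup_{[0,1]}|g-1|=o(a)$ and $p_0(g)=o(a^2)$. By \eqref{eq:chi} and \eqref{eq:evidence} with $x=2na^2$, we get $P_{g^*}(Z<e^{-5na^2})\to0$.

Lemma~\ref{lem:order}, with $u_n=5na^2$ and $\theta=1/(2\beta+1)$, shows that $g\in\cG_k^+$ a posteriori, where $k\le C\kappa^{-2\beta}J_n$ and $C$ does not depend on $\kappa$. Fix $\kappa$ so that $k\le\nu/4$, and let $\tilde g\in\cG_k$ be the approximant of $g$.

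By Lemma~\ref{lem:signs}(a), $\tilde g-1$ has constant sign on at least $\nu/2$ of the $\nu$ periods of $g^*$. Each of these periods contains an interval of length $1/(3\nu)$ on which $g^*-1$ has the opposite sign and modulus at least $a/2$. That interval contains whole bins of total length at least $1/(3\nu)-2/M\ge1/(6\nu)$. Therefore
\[
\sum_{m\ge1}|p_m(g)-p_m^*|\ge\frac a{24}-n^{-2}\ge c(\eps_n+\Delta^\beta).
\]
Since $g_r$ and $g$ have the same mass in each of these bins, the left side is a lower bound for both $\|g_r-g^*\|_1$ and $\|g-g^*\|_1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Canale and De Blasi(2017)]{canale}
Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. \emph{Bernoulli}, 23:379--404.

\bibitem[Danisman et al.(2026)]{danisman}
Danisman, F., Jankowski, H., and de Souza, C. P. E. (2026). Bandwidth-free nonparametric density estimation for grouped data. arXiv:2607.13182.

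\bibitem[Devroye and Lugosi(2001)]{devroye}
Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

\bibitem[Ghosal and van der Vaart(2001)]{gv01}
Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Annals of Statistics}, 29:1233--1263.

\bibitem[Ghosal and van der Vaart(2017)]{gv17}
Ghosal, S. and van der Vaart, A. W. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

\bibitem[Gr\"ochenig(1992)]{grochenig}
Gr\"ochenig, K. (1992). Reconstruction algorithms in irregular sampling. \emph{Mathematics of Computation}, 59:181--194.

\bibitem[Hangelbroek and Ron(2010)]{hangelbroek}
Hangelbroek, T. and Ron, A. (2010). Nonlinear approximation using Gaussian kernels. \emph{Journal of Functional Analysis}, 259:203--219.

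\bibitem[Kalai et al.(2010)]{kmv}
Kalai, A. T., Moitra, A., and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. In \emph{Proceedings of the 42nd ACM Symposium on Theory of Computing}, pages 553--562.

\bibitem[Kruijer et al.(2010)]{kruijer}
Kruijer, W., Rousseau, J., and van der Vaart, A. W. (2010). Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electronic Journal of Statistics}, 4:1225--1257.

\bibitem[Li and Schmidt(2017)]{lischmidt}
Li, J. and Schmidt, L. (2017). Robust and proper learning for mixtures of Gaussians via systems of polynomial inequalities. In \emph{Proceedings of the 30th Conference on Learning Theory}.

\bibitem[Minnotte(1998)]{minnotte}
Minnotte, M. C. (1998). Achieving higher-order convergence rates for density estimation with binned data. \emph{Journal of the American Statistical Association}, 93:663--672.

\bibitem[Naulet and Rousseau(2016)]{naulet}
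Naulet, Z. and Rousseau, J. (2016). Tails assumptions and posterior concentration rates for mixtures of Gaussians. arXiv:1608.06536.

\bibitem[Norets and Pelenis(2018)]{norets}
Norets, A. and Pelenis, J. (2018). Adaptive Bayesian estimation of mixed discrete-continuous distributions under smoothness and sparsity. arXiv:1806.07484.

\bibitem[Shen et al.(2013)]{shen}
Shen, W., Tokdar, S. T., and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika}, 100:623--640.

\bibitem[Stein(1970)]{stein}
Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

\bibitem[Warr et al.(2026)]{warr}
Warr, R. L., Quintana, F. A., Guglielmi, A., and Beraha, M. (2026). Bayesian mixture models for histograms: with applications to large datasets. arXiv:2606.24001.

\end{thebibliography}

\end{document}
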